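# $L^p$-OPTIMAL DIRICHLET CONTROL OF A STRING BY AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gugat, Leugering, and Sklyar determined the Dirichlet controls of least $L^p$-norm, $p\in[2,\infty]$, that act at both ends of a string of length $L$ and wave speed $c$ and steer it from rest to a given state in a time $T\ge L/c$. We give a short proof of their theorem and of the accompanying description of the reachable states. The two controls are joined into one scalar function. Green's formula shows that the end conditions prescribe the periodization of this function up to a constant, and Jensen's inequality then gives the optimal control. Uniqueness for $p<\infty$, and minimality of the $L^2$-norm among the solutions for $p=\infty$, come from the equality case. The proof needs neither Fourier series nor a formula for the controlled state.

**Key words.** wave equation, Dirichlet boundary control, exact controllability, minimal norm, periodization, Jensen's inequality

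**AMS subject classifications.** 49K20, 93B05, 35L05

## 1. Introduction

This paper concerns a string that starts at rest and is moved at both of its ends. A position and a velocity are prescribed at a time $T$ no shorter than the travel time $L/c$, and we look for the successful controls of least $L^p$-norm. For $p\in[2,\infty]$ this problem was solved by Gugat, Leugering, and Sklyar [5, Theorems 2.1 and 2.2]. We prove their two theorems in full by a simpler argument. Their results on Neumann control are not treated here.

The proof in [5] follows the method of moments (see [10]). The state is expanded in a sine series, and the moment equations are split into two systems, for the sum and for the difference of the controls. Both systems are solved for $T=L/c$, and longer times are reduced to this case. This leaves four pointwise constraints and two families of finite-dimensional problems, one for $p<\infty$ and one for $p=\infty$.

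Series can be avoided by working with travelling waves, as in Gugat's book [4] and, for Neumann control at one end, in [6]. One then constructs the controlled state by following its successive reflections, reads off the end conditions, and optimizes afterwards. Further explicit solutions are due to Gugat [3], for the $L^1$-norm, and to Il'in and Moiseev [7], for control at one end over long times, with the $L^p$-norm of the force or of the derivative of the displacement as cost.

Our proof does not compute the controlled state. We place the two controls on disjoint intervals of the real line, so that they form one function $u$, and we group the points of these intervals into classes modulo $2L/c$. Two observations then suffice.

1. The terminal state records exactly the sums of $u$ over the classes, up to one additive constant (Lemma 2.3).
2. Replacing $u$ by its mean on each class keeps these sums and does not increase any $L^p$-norm (Lemma 2.4).

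The averaged successful controls form a line, on which it remains to minimize the norm. There are no reflections to follow, no symmetric and antisymmetric parts, and no separate study of the minimal time. The control time matters only through the fact that almost every class is nonempty and the classes have bounded size.

The ingredients are classical. Testing against uncontrolled waves is the duality behind Lions's Hilbert uniqueness method [9], and the form of these waves is d'Alembert's. Folding the time interval and sharing the effort equally among the folded points are ideas of [5, section 2.10.1 and Lemmas 2.7 and 2.8]. Lemma 2.4 recasts this sharing as the familiar contraction property of a conditional expectation. Periodization also describes the reachable states for point sources on the line in recent work of Ammari and Sini [2]. Our contribution is the short route that these ideas give when they are combined.

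The material is arranged as follows. Sections 2.1–2.4 contain the problem and the two theorems, and section 2.5 gives an example. Section 2.6 recalls the one fact about weak solutions that we use. The proofs are in sections 2.7 and 2.8, which end with targets that have a symmetry and with two remarks on the scope of the argument.

## 2. Dirichlet boundary control

Functions are real valued, and pointwise relations between measurable functions are understood almost everywhere.

### 2.1. The initial-value problem

Fix $L,c,T>0$ and write $\ell=L/c$. The system is

$$y_{tt}=c^2y_{xx}\quad\text{in }(0,L)\times(0,T),\tag{2.1}$$

$$y(\cdot,0)=0,\qquad y_t(\cdot,0)=0,\tag{2.2}$$

$$y(0,t)=f_1(t),\qquad y(L,t)=f_2(t).\tag{2.3}$$

We call the controls $f_1,f_2\in L^2(0,T)$ *successful* if the weak solution satisfies

$$y(\cdot,T)=y_0,\qquad y_t(\cdot,T)=y_1.\tag{2.4}$$

Here $y_0\in L^2(0,L)$ and $y_1\in H^{-1}(0,L)$ are given. We fix a primitive $Y_1\in L^2(0,L)$ of $y_1$. For integrable $y_1$ we take $Y_1(x)=\int_0^x y_1(z)\,dz$.

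### 2.2. The optimization problem

For $p\in[2,\infty)$, problem $C(p)$ is to minimize

$$\|f_1\|_{L^p(0,T)}^p+\|f_2\|_{L^p(0,T)}^p$$

over the successful controls in $L^p(0,T)$. Problem $C(\infty)$ is to minimize

$$\max\{\|f_1\|_{L^\infty(0,T)},\|f_2\|_{L^\infty(0,T)}\}$$

over the successful controls in $L^\infty(0,T)$.

### 2.3. Exact controllability

**Theorem 2.1** ([5, Theorem 2.1]). *Let $p\in[2,\infty]$ and $T\ge\ell$. Successful controls in $L^p(0,T)$ exist if and only if $y_0,Y_1\in L^p(0,L)$. The same condition is necessary and sufficient for $C(p)$ to have a solution.*

### 2.4. The optimal controls

The *profile* of the state $(y_0,y_1)$ is the $2\ell$-periodic function $g$ given by

$$g(\pm x/c)=\pm\frac{y_0(x)}2-\frac{Y_1(x)}{2c},\qquad 0<x<L.\tag{2.5}$$

The state is recovered from

$$y_0(x)=g(x/c)-g(-x/c),\qquad Y_1(x)=-c\,[g(x/c)+g(-x/c)].\tag{2.6}$$

Thus $g\in L^p(-\ell,\ell)$ if and only if $y_0,Y_1\in L^p(0,L)$. Moreover, two states are equal if and only if their profiles differ by a constant, which accounts for the choice of the primitives.

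Let $T\ge\ell$, and write $T=k\ell+\Delta$ with an integer $k\ge1$ and $0\le\Delta<\ell$. The counting function

$$N(t)=\#\{j\in\mathbb Z:\ 0<t+j\ell<T\}$$

has period $\ell$. It equals $k+1$ on $(0,\Delta)$ and $k$ on $(\Delta,\ell)$. For $r\in\mathbb R$ put

$$h_p(r)=\int_{-\ell}^{\ell}\frac{|g(t)+r|^p}{N(t)^{p-1}}\,dt\quad(p<\infty),\qquad h_\infty(r)=\operatorname*{ess\,sup}_{t\in\mathbb R}\frac{|g(t)+r|}{N(t)}.\tag{2.7}$$

**Theorem 2.2** ([5, Theorem 2.2]). *Let $p\in[2,\infty]$, $T\ge\ell$, and $y_0,Y_1\in L^p(0,L)$. Then $h_p$ has exactly one minimizer $\hat r$, and the controls*

$$f_1(T-t)=\frac{g(t)+\hat r}{N(t)},\qquad f_2(T-t)=-\frac{g(t+\ell)+\hat r}{N(t)},\qquad 0<t<T,\tag{2.8}$$

*solve $C(p)$, with optimal value $h_p(\hat r)$. For $p<\infty$ there is no other solution. For $p=\infty$ every other solution has a strictly larger value of $\|f_1\|_{L^2(0,T)}^2+\|f_2\|_{L^2(0,T)}^2$.*

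To recover the notation of [5], define for $0<t<\ell$

$$g_1(t)=g(t)=\frac{y_0(ct)}2-\frac{Y_1(ct)}{2c},\qquad g_2(t)=-g(t+\ell)=\frac{y_0(L-ct)}2+\frac{Y_1(L-ct)}{2c}.$$

Let $b(m)=1$ for odd $m$ and $b(m)=2$ for even $m$. For $n\in\{1,2\}$ and $t\in(j\ell,(j+1)\ell)\cap(0,T)$, formula (2.8) becomes

$$f_n(T-t)=\frac{(-1)^j g_{b(n+j)}(t-j\ell)-(-1)^n\hat r}{N(t)},$$

where $N(t)=k+1$ if $t<j\ell+\Delta$ and $N(t)=k$ otherwise. These are the controls (2.5) and (2.6) of [5]. As in [5, section 2.11.1], $h_p(r)$ is the cost of these controls with $r$ in place of $\hat r$, and both $(0,\Delta)$ and $(\Delta,\ell)$ contribute to it.

### 2.5. An example

We take the data of [5, Example 1]: $L=c=1$, $T=13/4$, $y_0(x)=x-1/2$, $y_1=1$, and $p=\infty$. Then $g=-1/4$ on $(0,1)$ and $g(t)=t-7/4$ on $(1,2)$. Letting $t\downarrow1$ and $t\uparrow2$ in (2.7) gives

$$4h_\infty(r)\ge \tfrac34-r,\qquad 3h_\infty(r)\ge\tfrac14+r.$$

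Adding these inequalities gives $h_\infty\ge1/7$. For $r=5/28$ we have $|g+r|\le4/7$ where $N=4$ and $|g+r|\le3/7$ where $N=3$. Hence $\hat r=5/28$ and the optimal value is $1/7$, in agreement with [5].

### 2.6. Weak solutions and Green's formula

We use the standard well-posedness of (2.1)–(2.3) (see [8], [9]). For $f_1,f_2\in L^2(0,T)$ there is a unique weak solution, in the sense of transposition, in

$$C([0,T];L^2(0,L))\cap C^1([0,T];H^{-1}(0,L)).$$

It depends continuously on the controls, and it is the classical solution if $f_1,f_2\in C_c^\infty(0,T)$.

Let $(z_0,z_1)$ be the state at time $T$, and let $Z_1$ be a primitive of $z_1$. If $w$ is a smooth solution of (2.1) on the closed rectangle that vanishes at $x=0$ and $x=L$, then

$$-\int_0^L\big[Z_1(x)w_x(x,T)+z_0(x)w_t(x,T)\big]dx=c^2\int_0^T\big[f_1(t)w_x(0,t)-f_2(t)w_x(L,t)\big]dt.\tag{2.9}$$

Indeed, for controls in $C_c^\infty(0,T)$ we integrate the identity

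$$\frac{d}{dt}\int_0^L(y_tw-yw_t)\,dx=c^2\big[y_xw-yw_x\big]_{x=0}^{x=L}$$

over $(0,T)$ and use $\int_0^L z_1w(\cdot,T)\,dx=-\int_0^L Z_1w_x(\cdot,T)\,dx$. The general case follows by density. Nothing else about the wave equation will be needed.

### 2.7. End conditions and periodization

From now on $T\ge\ell$. Set $a=(2k+1)\ell$, an odd multiple of $\ell$ that exceeds $T$. We identify the pair $(f_1,f_2)$ with the function $u$ on $\Omega=(0,T)\cup(a,a+T)$ defined by

$$u(t)=f_1(T-t),\qquad u(a+t)=-f_2(T-t),\qquad 0<t<T.\tag{2.10}$$

Let $\|\cdot\|_p$ denote the norm of $L^p(\Omega)$. The cost in $C(p)$ is $\|u\|_p^p$ for $p<\infty$ and $\|u\|_\infty$ for $p=\infty$.

The *class* of $t\in\mathbb R$ is the finite set $\Omega_t=\Omega\cap(t+2\ell\mathbb Z)$. It has $N(t)$ elements: the even $j$ in the definition of $N$ count its points in $(0,T)$, and the odd $j$ count its points in $(a,a+T)$. For $v\in L^1(\Omega)$ define the $2\ell$-periodic function

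$$Pv(t)=\sum_{s\in\Omega_t}v(s).$$

Cutting $\Omega$ into pieces that lie in single periods gives

$$\int_\Omega v\,dt=\int_{-\ell}^{\ell}Pv\,dt.\tag{2.11}$$

Also, $P(\psi v)=\psi Pv$ for $2\ell$-periodic $\psi$, and $P1=N$.

**Lemma 2.3.** *A control $u\in L^2(\Omega)$ is successful if and only if $Pu=g+r$ for some $r\in\mathbb R$.*

*Proof.* Let $\gamma$ be the profile of the state $(z_0,z_1)$ reached by $u$. For a smooth $2\ell$-periodic function $\varphi$ with derivative $\psi$, put

$$w(x,t)=\varphi(T-t+x/c)-\varphi(T-t-x/c).$$

This function solves (2.1) and vanishes at $x=0$ and $x=L$. Its derivatives satisfy

$$c\,w_x(x,T)=\psi(x/c)+\psi(-x/c),\qquad w_t(x,T)=\psi(-x/c)-\psi(x/c),$$

$$c\,w_x(0,t)=2\psi(T-t),\qquad c\,w_x(L,t)=2\psi(a+T-t).$$

By the first line and (2.5), the left side of (2.9) is

$$2\int_0^L\big[\gamma(x/c)\psi(x/c)+\gamma(-x/c)\psi(-x/c)\big]dx=2c\int_{-\ell}^{\ell}\gamma\,\psi\,dt.$$

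By the second line, (2.10), and (2.11), the right side is

$$2c\int_\Omega u\,\psi\,dt=2c\int_{-\ell}^{\ell}(Pu)\,\psi\,dt.$$

Hence $\int_{-\ell}^{\ell}(Pu-\gamma)\varphi'\,dt=0$ for all such $\varphi$. So $Pu-\gamma$ has distributional derivative zero and is constant. By (2.6), $u$ is successful if and only if $\gamma-g$ is constant, that is, if and only if $Pu-g$ is constant. $\square$

#### 2.7.1. Proof of Theorem 2.1

Suppose that $u\in L^p(\Omega)$ is successful. On one period, $g+r=Pu$ is a finite sum of translates of $u$ (extended by zero). Therefore $g\in L^p(-\ell,\ell)$, and $y_0,Y_1\in L^p(0,L)$.

Conversely, let $y_0,Y_1\in L^p(0,L)$. Since $N\ge1$, the controls

$$u_r=\frac{g+r}{N}\quad\text{on }\Omega,\qquad r\in\mathbb R,\tag{2.12}$$

belong to $L^p(\Omega)$. They are constant on each class, so $Pu_r=g+r$, and they are successful by Lemma 2.3. The assertion about $C(p)$ follows from this equivalence and Theorem 2.2, which we prove next. $\square$

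### 2.8. Reduction of the optimization problem to a line

**Lemma 2.4.** *Let $q\in[1,\infty]$, and let $u\in L^q(\Omega)$ satisfy $Pu=g+r$. Then $\|u_r\|_q\le\|u\|_q$. For $1<q<\infty$ the inequality is strict unless $u=u_r$.*

*Proof.* On each class, $u_r=Pu/N$ is the arithmetic mean of the values of $u$. This proves the claim for $q=\infty$. For $q<\infty$, Jensen's inequality gives

$$P(|u_r|^q)=N\,\Big|\frac{Pu}{N}\Big|^q\le P(|u|^q),$$

and we integrate using (2.11). If $q>1$, equality of the integrals forces $u$ to be constant on almost every class, and then $u=u_r$. $\square$

#### 2.8.1. Proof of Theorem 2.2

By (2.11) and (2.12), $h_p(r)=\|u_r\|_p^p$ for $p<\infty$. Since almost every class is nonempty, $h_\infty(r)=\|u_r\|_\infty$. As $u_r=u_0+r/N$, the function $h_p$ is continuous and tends to infinity with $|r|$, so it has a minimizer $\hat r$.

For $p<\infty$ the minimizer is unique because $h_p$ is strictly convex. For $p=\infty$, suppose that the minimum $M$ is attained at two points $r<s$, and let $\delta=(s-r)/(2k+2)$. From $N\le k+1$ we get

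$$-M+\delta\le u_r+\delta\le u_{(r+s)/2}\le u_s-\delta\le M-\delta,$$

which contradicts the minimality of $M$.

The control $u_{\hat r}$ is successful, and under (2.10) it is the pair (2.8). Let $u\in L^p(\Omega)$ be any successful control. Lemma 2.3 gives an $r$ with $Pu=g+r$, and Lemma 2.4 gives

$$\|u\|_p\ \ge\ \|u_r\|_p\ \ge\ \|u_{\hat r}\|_p.\tag{2.13}$$

Thus $u_{\hat r}$ solves $C(p)$.

If $u$ is also a solution, both inequalities in (2.13) are equalities, and the second one forces $r=\hat r$. For $p<\infty$, the strict part of Lemma 2.4 with $q=p$ gives $u=u_{\hat r}$. For $p=\infty$, the same statement with $q=2$ gives $\|u\|_2>\|u_{\hat r}\|_2$ unless $u=u_{\hat r}$. $\square$

#### 2.8.2. Symmetric and antisymmetric targets

The two special cases discussed in [5] follow at once. Let $y_0$ and $y_1$ be symmetric about $L/2$. Then $Y_1(x)+Y_1(L-x)$ is a constant $\kappa$, equal to $Y_1(L)$ for integrable $y_1$. With $\rho=\kappa/(4c)$ we have $g_1+\rho=g_2-\rho$, and therefore $h_p(\rho+s)=h_p(\rho-s)$ for all $s$. Uniqueness of the minimizer gives $\hat r=\rho$. So the controls (2.8) satisfy $f_1=f_2$ and are the same for all $p\in[2,\infty]$ with $y_0,Y_1\in L^p(0,L)$.

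If $y_0$ and $y_1$ are antisymmetric, then $g_2=-g_1$. In this case $g$ has period $\ell$, and (2.8) gives $f_2=-f_1$.

#### 2.8.3. Scope of the argument

*Remark 2.1.* Suppose that each control must vanish outside its own measurable subset of $(0,T)$; see [1] for observability in such a setting. Replace $\Omega$ by the corresponding subset $\Omega'$ and $N$ by $N'=P\mathbf 1_{\Omega'}$, also in (2.7). If $N'\ge1$ almost everywhere, the proofs apply unchanged, and the control singled out by Theorem 2.2 is $(g+\hat r)/N'$ on $\Omega'$. This includes control at one end for $T\ge2\ell$.

*Remark 2.2.* The restriction $p\ge2$ was used only to have the weak solution of section 2.6 available. The proof of Lemma 2.3 shows that $Pu$ is a profile of the terminal state. Hence this state extends uniquely and continuously to $L^1$ controls, with position and primitive of the velocity in $L^1(0,L)$. If (2.4) is read in this sense, the same proofs give Theorem 2.1 for $1\le p<2$ and Theorem 2.2 for $1<p<2$. For $p=1$, the case studied in [3], each minimizer of $h_1$ yields a solution by (2.13), but we make no uniqueness claim.
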